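# Lower bounds for backtrack algorithms that list the vertices of a simple polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

A backtrack algorithm for vertex enumeration picks an inequality and treats separately the vertices where it is tight and those where it is strict. Fukuda, Liebling and Margot showed that deciding whether such a subproblem contains a vertex is NP-complete. A good branching order with an incomplete pruning test might nevertheless keep the search tree small. We show that, unless NP = ZPP, this fails even for simple polytopes, whose vertices reverse search lists in time linear in their number. Under this assumption, any rule that computes its decisions in polynomial time from the input and the current path needs $N^{\Omega(\log m)}$ nodes in the worst case, where $m$ is the number of inequalities and $N$ is the input size plus the number of vertices. For pruning by linear programming and rank tests, we prove an unconditional lower bound $N^{\Omega(\log N)}$ for every adaptive order, and we show that on simple polytopes some order always gives a tree of quasi-polynomial size.

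## 1 Introduction

Backtracking is a natural way to list the vertices of a polytope $\{x : Ax\le b\}$. A subproblem consists of a set $R$ of inequalities required to be tight and a set $S$ required to be strict. It is split by placing one more inequality in $R$ or in $S$. Fukuda, Liebling and Margot [13] proved that this scheme lists all *faces* in time linear in their number. For *vertices*, their algorithm must decide whether a subproblem contains a vertex, and they proved this *restricted vertex problem* (RVP) NP-complete. They took this as evidence that straightforward backtracking is inefficient.

That evidence is not a lower bound. An algorithm chooses its own branching order, possibly a different one in each branch, so it may never meet a hard instance of RVP (see Strozecki [20, Section 7.2] for this issue in general). It may also use an incomplete test and accept some dead ends. This leads to the following question:

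> Is there a polynomial-time way of branching and pruning whose search tree has size polynomial in the input size and the number of vertices?

We show that the answer is negative unless NP = ZPP, even if the algorithm only has to work for bounded nondegenerate systems (Theorem 6.2). The rule may perform any polynomial-time computation on the input and the path from the root. It may also finish a subproblem by listing its vertices with some other method. On the same inputs, the reverse search of Avis and Fukuda [4] uses polynomial space and time linear in the number of vertices. The theorem therefore separates the two enumeration techniques.

For the standard tests, linear programming feasibility and rank, we need no complexity assumption. There are simple polytopes with $m$ inequalities and $O(m^3)$ vertices on which every branching order gives $m^{\Omega(\log m)}$ nodes (Theorem 5.1). For simple polytopes such a bound cannot be more than quasi-polynomial (Theorem 5.2).

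Superpolynomial lower bounds are known for other classes of vertex enumeration algorithms. Avis, Bremner and Seidel [3] treated triangulation and face lattice methods, and Bremner [6] treated incremental methods with any insertion order. Khachiyan et al. [16] proved that the problem itself is hard for unbounded polyhedra. Hardness of the problem cannot give our results, since the problem is easy on our inputs. For backtracking, Bussieck and Lübbecke [7] gave a linear-time algorithm for 0/1-polytopes, and Reimers and Stougie [18] showed that a version of RVP stays hard for polytopes of bounded branch-width. Branching is polar to the link and deletion step of vertex decomposition, and polytopes without such a decomposition are known [9]. The closest result in spirit that we know is by Conte and Tomita [8]: no polynomial-time pivoting strategy gives the Bron–Kerbosch clique algorithm polynomial delay unless P = NP. Our bounds concern the whole tree, and the conditional one allows arbitrary pruning tests.

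Both lower bounds come from one family of polytopes, built in Section 3. In Section 4 we describe a large set of walks down an arbitrary search tree. In a small tree, most of them must end early at a leaf. But if a formula encoded in the polytope is satisfiable, every such leaf contains a vertex that reveals a satisfying assignment. If the formula is far from satisfiable, the polytope has few vertices. Sections 5 and 6 derive the theorems.

## 2 Basic terminology

Let $A$ be a rational $m\times n$ matrix with rows $a_j$, let $b$ be a rational $m$-vector, and let $P(A,b)=\{x: Ax\le b\}$. We write $[m]=\{1,\dots,m\}$, and logarithms have base 2. For $x\in P(A,b)$, let $T(x)$ be the set of inequalities tight at $x$. For $R\subseteq[m]$, let $F_R=\{x\in P(A,b): R\subseteq T(x)\}$. A *feasible basis* is a set $W$ of $n$ independent rows with $A_W^{-1}b_W\in P(A,b)$.

The system is *simple* if $P(A,b)$ is nonempty and bounded and the rows of $T(x)$ are independent for every $x\in P(A,b)$. Then $P(A,b)$ is a simple $n$-polytope. We denote by $f_0$ its number of vertices, and by $N$ the sum of $f_0$ and the encoding length of $(A,b)$.

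A *node* is a pair $(R,S)$ of disjoint subsets of $[m]$. It *contains* a vertex $v$ if $R\subseteq T(v)$ and $S\cap T(v)=\emptyset$. At each node, a *rule* either chooses an index outside $R\cup S$, or *closes* the node and supplies the list, possibly empty, of all vertices it contains. The *search tree* is the tree of calls of the following procedure, started at $(\emptyset,\emptyset)$.

```
Backtrack(R, S)
begin
   if the rule closes (R, S) then
      output the list supplied by the rule
   else begin
      let j be the index chosen by the rule;
      Backtrack(R ∪ {j}, S);
      Backtrack(R, S ∪ {j});
   end;
end.
```

The multiway branching in [13] is a chain of such binary branchings.

A rule is *polynomial* if its decisions and lists are computed from $(A,b)$ and the path to the current node, in time polynomial in the encoding length of $(A,b)$. We require it to be correct only on simple systems.

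A search tree is *elementary* if each leaf $(R,S)$ satisfies one of these conditions:

- (E1) no point $x\in P(A,b)$ has $R\subseteq T(x)$ and $S\cap T(x)=\emptyset$;
- (E2) the rows outside $S$ have rank less than $n$;
- (E3) the rows in $R$ have rank $n$.

Condition (E1) is the linear programming test of [13]. Under (E1) or (E2) the node contains no vertex, and under (E3) it contains at most one. The branching in an elementary tree is unrestricted.

We shall make our systems simple by the usual perturbation. Call $R$ *regular* for $(A,b)$ if its rows are independent and $R=T(x)$ for some $x\in P(A,b)$.

**Lemma 2.1** *Let $P(A,b)$ be nonempty and bounded. In polynomial time one can compute $b'$ with the following properties, where $T'$ denotes tight sets for $(A,b')$.*

*(a) The system $(A,b')$ is simple, and $T'(v')$ is a feasible basis of $(A,b)$ for each of its vertices $v'$.*

*(b) If $R$ is regular for $(A,b)$, it is regular for $(A,b')$.*

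*(c) If $R$ is regular for $(A,b)$ and $v$ is a vertex of $P(A,b)$ with $R\subseteq T(v)$, then $P(A,b')$ has a vertex $v'$ with $R\subseteq T'(v')\subseteq T(v)$.*

**Proof.** A *circuit* is a nonzero vector $\chi$ of minimal support with $\chi A=0$. Put $b'_j=b_j+\zeta^j$. By Cramer's rule we can compute $\zeta>0$ of polynomial length such that, for every circuit, $\chi b'$ is nonzero and has the sign of $\chi b$ whenever $\chi b\ne0$.

(a) The polyhedron $P(A,b')$ contains $P(A,b)$ and has the same recession cone. A circuit supported in a tight set would have $\chi b'=0$, so the system is simple. Let $W=T'(v')$ and $j\notin W$, and take the circuit in $W\cup\{j\}$ with $\chi_j=1$. Then $\chi b'>0$ is the slack of row $j$ at $v'$. Hence $\chi b\ge0$, and $\chi b$ is the unperturbed slack of row $j$ at $A_W^{-1}b_W$.

(b) Suppose no point of $P(A,b')$ is tight on $R$. By the Farkas lemma and conformal decomposition, some circuit $\chi$ is nonnegative outside $R$ and has $\chi b'<0$. Its support is not contained in the independent set $R$. For $x$ with $T(x)=R$ we get $\chi b=\chi(b-Ax)>0$, a contradiction. So some point of $P(A,b')$ is tight on $R$. Its tight rows are independent, so a small move makes all those outside $R$ strict.

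(c) Choose an objective $\psi$ maximized over $P(A,b)$ only at $v$. Let $v'$ be a vertex maximizing $\psi$ over the face of $P(A,b')$ where $R$ is tight, and let $W=T'(v')$. Then $\psi$ is a combination of the rows of $W$ with nonnegative coefficients outside $R$. By (a), the point $A_W^{-1}b_W$ is feasible, and so it maximizes $\psi$ over $F_R$. It must equal $v$. ∎

## 3 A family of polytopes

We begin with points and lines in the plane. The recursion, which uses three flattened copies, is borrowed from constructions of point sets with many halving lines [11]. Its role here is related to the separation of self-directed learning from VC-dimension [5].

Fix $r\ge1$, and put $\alpha=1/100$ and $\mu=\alpha^{2r}$. For the letters $c=-1,0,1$, let $\bar\eta_c=0,2,0$ and $\bar s_c=1,3,-1$, respectively. For words over these letters define $\xi,\eta,s$ to be zero on the empty word, and

$$\xi_{cw}=c+\alpha\xi_w,\qquad \eta_{cw}=\bar\eta_c+\alpha\bar s_c\xi_w+\alpha^2\eta_w,\qquad s_{cw}=\bar s_c+\alpha s_w .$$

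Put

$$o_w=(\xi_w,\eta_w),\qquad o'_w=o_w+(0,\mu),\qquad \ell_w(x)=(x_2-\eta_w)-s_w(x_1-\xi_w).$$

The points $o_w,o'_w$ with $|w|=r$ are called *marked*. By induction, all coordinates and slopes have absolute value at most 4. Hence $|\ell_w|\le40$ at marked points.

For a word $\omega$ with $|\omega|<r$, the *cell* $C(\omega)$ consists of the marked points $o_w,o'_w$ for which $w$ extends $\omega$. For $|\omega|=r$ we set $C(\omega)=\{o'_\omega\}$. Cells shrink as words grow. A word $w$ of length $r$ is *free at* $\omega$ if $|\omega|<r$ and $w$ extends $\omega$.

**Lemma 3.1** *Let $|w|=r$ and $|\omega|\le r$.*

*(a) If $w$ is not free at $\omega$, there is a sign $\sigma$ with $\sigma\ell_w\ge\mu$ on $C(\omega)$.*

*(b) If $w$ is free at $\omega$, then for each sign $\sigma$ there is a letter $c$ with $\sigma\ell_w\ge\mu$ on $C(\omega c)$.*

**Proof.** The numbers $D(c,c')=\bar\eta_{c'}-\bar\eta_c-\bar s_c(c'-c)$ form the matrix

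$$\begin{pmatrix}0&1&-2\\ 1&0&-5\\ -2&1&0\end{pmatrix}.$$

In each row the two off-diagonal entries have opposite signs. For words $w_1,w_2$ of equal length, substitution gives

$$\ell_{cw_1}(o_{cw_2})=\alpha^2\ell_{w_1}(o_{w_2}),\qquad |\ell_{cw_1}(o_{c'w_2})-D(c,c')|\le 26\alpha+32\alpha+8\alpha<\tfrac23 .$$

The three error terms come from $\eta$, $\xi$ and $s$. Suppose $w$ and $w'$ have length $r$ and first differ in the letters $c$ and $c'$. Then $\ell_w(o_{w'})$ has the sign of $D(c,c')$ and absolute value at least $\alpha^{2r-2}/3\ge2\mu$. Passing from $o_{w'}$ to $o'_{w'}$ adds $\mu$. Together with $\ell_w(o'_w)=\mu$, this proves both claims. ∎

Now fix integers $k,B\ge1$ and $e\ge0$, and put

$$V=krB,\qquad d=2k+e .$$

We write $z\in\mathbb R^d$ as $z=(x^1,\dots,x^k,y)$, with $x^\tau\in\mathbb R^2$ and $y\in\mathbb R^e$. The point $z$ is *marked* if every $x^\tau$ is marked and $y\in\{0,1\}^e$. Let $\Gamma$ consist of $0$, $1$ and the coordinates of the marked points of the plane. Choose a prime $q$ with $V^2<q\le2V^2$.

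There are three kinds of *labels* $\lambda$, each with a function $\pi_\lambda$ on $\mathbb R^d$:

- one *neutral* label, with $\pi_\lambda=0$;
- the *coordinate* labels $(j,\xi)\in[d]\times\Gamma$, with $\pi_\lambda(z)=z_j-\xi$;
- the *hash* labels $(a,a')\in\mathbb F_q^2$, with $\pi_\lambda=0$.

A *group* is a quadruple $(\tau,w,\lambda,\nu)$, where $\tau\in[k]$, $|w|=r$, $\lambda$ is a label and $\nu\in\{0,\dots,V\}$. The number of groups is

$$Q=k\,3^r(1+d|\Gamma|+q^2)(V+1).$$

A *filling* assigns to each group a nonempty list of rational affine functions $g$ on $\mathbb R^e$, with $\|\nabla g\|_1\le1/3$ and $|g|\le1$ on $\{0,1\}^e$. We number all these functions $g_1,\dots,g_p$ and require $p\le2^V$. A *solution* of the filling is a point $y^*\in\{0,1\}^e$ at which some function of every group vanishes.

For an index $i$ in the group $(\tau,w,\lambda,\nu)$, put $\ell_i(z)=\ell_w(x^\tau)$ and

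$$h_i(z)=\ell_i(z)+\delta\,\bigl(\pi_\lambda(z)+g_i(y)\bigr),\qquad \delta=\mu/20 .$$

Suppose $i_0,\dots,i_d$ share the same $\tau$ and $w$, the label of $i_0$ is neutral, and the label of $i_j$ has the form $(j,\xi)$ for $j\in[d]$. The vectors $\nabla h_{i_j}-\nabla h_{i_0}$ are the rows of a strictly diagonally dominant matrix. Thus

$$\nabla h_{i_0},\dots,\nabla h_{i_d}\ \text{ span }\mathbb R^d. \tag{3.1}$$

The hash labels define the superimposed code of Kautz and Singleton [15]. Give the indices $l\in[p]$ distinct polynomials $\Pi_l$ over $\mathbb F_q$ of degree less than $V$. If $i$ has the hash label $(a,a')$, put $L_i=\{l:\Pi_l(a)=a'\}$. Otherwise put $L_i=\emptyset$. Two of the polynomials agree at fewer than $V$ points, and $q>V^2$. Therefore

$$\text{if } l\in J\subseteq[p] \text{ and } |J|\le V,\text{ some hash label gives } L_i\cap J=\{l\}. \tag{3.2}$$

Let $\Theta=100p$ and $U=2p\Theta$, and take $\epsilon>0$ with $\epsilon U\le\mu/4$. In particular $\epsilon p^2<1$. For $t\in\mathbb R^p$ put

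$$u_i(z,t)=\begin{cases}h_i(z)+\epsilon\bigl(\sum_{l\in L_i}t_l-\Theta\bigr)&\text{if } i \text{ has a hash label},\\ h_i(z)&\text{otherwise.}\end{cases}$$

The *system of the filling* has the $n=d+p$ variables $(z,t)$ and the $m=2p+1$ inequalities

$$t_i\ \ge\ \sigma\,u_i(z,t)\qquad\text{for } i\in[p],\ \sigma\in\{+,-\}, \tag{3.3}$$

$$t_1+\dots+t_p\ \le\ U. \tag{3.4}$$

We refer to an inequality (3.3) as $(i,\sigma)$. If $z$ is marked and $t\in[0,\Theta]^p$, then (3.4) is strict and

$$|u_i(z,t)-\ell_i(z)|\le9\delta+\epsilon U<\mu,\qquad |u_i(z,t)|\le50. \tag{3.5}$$

Taking all $t_i=\Theta$ shows that the system is feasible. It is bounded: the inequalities give $0\le t_i\le U$, so every $h_i(z)$ is bounded, and (3.1) applies.

**Lemma 3.2** *Given a filling, one can compute in polynomial time an admissible $\epsilon$ with the following property. If at most $\kappa$ of the functions $h_i$ vanish at any one point, then the system has at most $(2m)^{\kappa+1}$ feasible bases.*

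**Proof.** For nonempty $I\subseteq[p]$, the number $\min_z\max_{i\in I}|h_i(z)|$ is the optimum of a linear program, so it has polynomial length [19]. Hence we can compute $\Delta>0$ smaller than all the nonzero numbers of this form. Take $\epsilon=\min(\mu/4,\Delta)/U$.

Let $(z,t)$ be feasible, so that $|u_i(z,t)-h_i(z)|\le\Delta$. If $\sigma h_i(z)>\Delta$, then $\sigma u_i>0$, and $(i,-\sigma)$ is strict. The functions with $|h_i(z)|\le\Delta$ have a common zero, so there are at most $\kappa$ of them. Thus the tight set lies in a set of at most $p+\kappa+1$ inequalities. That set is determined by the face containing $z$ in the arrangement of the $2p$ hyperplanes $h_i=\pm\Delta$.

This arrangement has at most $\sum_{j\le d}2^j\binom{2p}{j}\le(2m)^d$ faces [10]. A basis has $p+d$ elements, so it omits at most $\kappa+1-d$ members of the set; here $\kappa\ge d$ by (3.1). This leaves at most $(m+1)^{\kappa+1-d}$ choices for each face. ∎

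## 4 Walks in a search tree

Consider any search tree on the inequalities (3.3) and (3.4), with any right-hand side. Each sequence $\beta\in[B]^{kr}$ will define a *walk* down the tree. We describe it as an adversary who answers "tight" or "strict" at each branching, as in the games of Pudlák and Impagliazzo [17].

The walk maintains words $\omega_1,\dots,\omega_k$, initially empty. An index in a group $(\tau,w,\lambda,\nu)$ is *free* if $w$ is free at the current word $\omega_\tau$. The walk proceeds in rounds $\rho=1,\dots,kr$, with these answers.

1. Inequality (3.4) is declared strict.
2. If $i$ is not free, then $(i,\sigma)$ is declared tight if $\sigma$ is the sign given by Lemma 3.1(a), and strict otherwise.
3. In round $\rho$, the first $\beta_\rho-1$ branchings on free indices are answered "strict". The next one, on $(i,\sigma)$ say, is answered "tight". The corresponding word $\omega_\tau$ is then extended by the letter from Lemma 3.1(b), and the round ends.

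The walk stops when round $kr$ ends, in which case it is *complete*, or earlier if it reaches a leaf. The nodes reached before round $kr$ ends are *early*. At an early node some $\omega_\tau$ has length less than $r$. The answers depend on the groups of the indices, but not on the functions $g_i$.

**Lemma 4.1** *In a tree with $M$ nodes, at most $M$ of the $B^{kr}$ walks are complete.*

**Proof.** Let two complete walks have sequences that first differ in round $\rho$, with $\beta_\rho<\beta'_\rho$. They agree up to the $\beta_\rho$th free branching of that round, where they enter different children. So they stop at different nodes. ∎

Fix a node $(R,S)$ on a walk. Call a marked point $z$ *compatible* if $x^\tau\in C(\omega_\tau)$ for all $\tau$. Let $J$ be the set of indices that received a "strict" answer while free and have neither of their inequalities in $R$. Then $|J|\le krB=V$. Every compatible $z$ satisfies

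$$\begin{aligned}(i,\sigma)\in R\ &\Longrightarrow\ \sigma\ell_i(z)\ge\mu,\\ (i,\sigma)\in S,\ i\notin J\ &\Longrightarrow\ \sigma\ell_i(z)\le-\mu .\end{aligned}\tag{4.1}$$

The first line holds by Lemma 3.1, because cells only shrink. The same argument gives the second line if $i$ was not free when the answer was given. If it was free, then $i\notin J$ forces $(i,-\sigma)\in R$, and the first line applies.

**Lemma 4.2** *At every node $(R,S)$ of a walk, $R$ is regular for the system of the filling.*

**Proof.** Let $I$ be the set of indices with an inequality in $R$. By (4.1), each has exactly one there. Fix a compatible $z$ and put $t_i=\Theta$ for $i\notin I$. By (3.5), the map $(t_i)_{i\in I}\mapsto(|u_i(z,t)|)_{i\in I}$ sends $[0,50]^I$ into itself. It has a fixed point by Brouwer's theorem. By (3.5) and (4.1), the resulting point $(z,t)$ is feasible and has tight set $R$.

Up to sign, the submatrix with rows $R$ and columns $(t_i)_{i\in I}$ differs from the identity by at most $\epsilon$ in each entry. Since $\epsilon p<1$, it is nonsingular. ∎

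The next lemma is the main step. An index in $J$ may have both of its inequalities in $S$, which costs one equation. A solution of the filling supplies other indices with both inequalities tight, and these make up the loss.

**Lemma 4.3** *If the filling has a solution $y^*$, then every early node contains a vertex $(z,t)$ of its system with $y=y^*$.*

**Proof.** Choose $\tau$ with $|\omega_\tau|<r$ and a word $w$ free at $\omega_\tau$. Choose a compatible $z$ with $x^\tau=o_w$ and $y=y^*$.

For each label $\lambda$, one of the $V+1$ groups $(\tau,w,\lambda,\nu)$ has no index in $J$. That group has an index $i$ with $g_i(y^*)=0$, and then $h_i(z)=\delta\pi_\lambda(z)$. This gives the following indices, all outside $J$ and all with $h_i(z)=0$:

- indices $i_0,\dots,i_d$ with the neutral label and the labels $(1,z_1),\dots,(d,z_d)$;
- for each $l\in J$, an index $i(l)$ with a hash label and $L_{i(l)}\cap J=\{l\}$, by (3.2).

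Given values $t_i\in[0,50]$ for $i\notin J$, define the remaining coordinates by

$$t_l=\Theta-\sum_{i\in L_{i(l)}\setminus\{l\}}t_i\qquad(l\in J).$$

Then $50<t_l\le\Theta$ and $u_{i(l)}(z,t)=0$. By (3.5) and Brouwer's theorem, we can choose the values so that $t_i=|u_i(z,t)|$ for all $i\notin J$.

The point $(z,t)$ is feasible. Inequality (3.4) is strict, and so are both inequalities of every $l\in J$. Each $i\notin J$ has at least one tight inequality. By (3.5) and (4.1), all of $R$ is tight and all of $S$ is strict. Both inequalities are tight for $i_0,\dots,i_d$ and for each $i(l)$.

It remains to show that $(z,t)$ is a vertex. Let $(\bar z,\bar t)$ be annihilated by all tight rows. If both inequalities of $i$ are tight, then

$$\nabla h_i\cdot\bar z+\epsilon\sum_{l\in L_i}\bar t_l=0 .$$

For $i_0,\dots,i_d$ the sums are empty, so $\bar z=0$ by (3.1). Put $M=\max_{i\notin J}|\bar t_i|$. The equation for $i(l)$ now gives $|\bar t_l|\le pM$ for each $l\in J$. For $i\notin J$, a tight row gives

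$$|\bar t_i|=\epsilon\Bigl|\sum_{l\in L_i}\bar t_l\Bigr|\le\epsilon p^2M .$$

Since $\epsilon p^2<1$, we get $M=0$ and hence $\bar t=0$. ∎

## 5 Backtracking with linear programming and rank tests

**Theorem 5.1** *There are a constant $c_0>0$ and simple systems with arbitrarily large $m$, encoding length $m^{O(1)}$ and at most $8m^3$ vertices, for which every elementary search tree has at least $N^{c_0\log N}$ nodes.*

**Proof.** Take $k=1$, $e=0$ and $B=3^r$, and put one constant function in each group. Then $3^r\le p=Q=2^{O(r)}$, and $p\le2^V$ for large $r$.

Choose the constants $g_i\in\{0,1/p^2,2/p^2,\dots,1\}$ one at a time, so that the lines $h_i=0$ are distinct and no three meet in a point. Each step excludes at most $p+\binom p2\le p^2$ values. Let $(A,b)$ be the system of this filling, with $\epsilon$ from Lemma 3.2, and let $(A,b')$ be its perturbation. By Lemma 2.1(a) and Lemma 3.2 with $\kappa=2$, the system $(A,b')$ is simple and has at most $8m^3$ vertices. Its encoding length is $m^{O(1)}$, so $N=2^{O(r)}$.

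Let $(R,S)$ be an early node of an elementary tree for $(A,b')$. Condition (E1) fails by Lemmas 4.2 and 2.1(b). Condition (E3) fails since $|R|\le p<n$. For (E2), replace every constant $g_i$ by zero and keep $\epsilon$. This changes neither $A$ nor the walks, and the empty vector is a solution of the new filling. By Lemma 4.3, the new system has a vertex whose tight rows avoid $S$. So (E2) fails too.

Hence no early node is a leaf, and all walks are complete. By Lemma 4.1 the tree has at least $B^r=3^{r^2}$ nodes. ∎

The bound is stable under look-ahead. If a rule closes only nodes that admit an elementary subtree with at most $M$ nodes, its tree has at least $3^{r^2}/M$ nodes. For example, a rule may use linear programming to fix all forced inequalities before testing ranks; then $M\le2m+1$.

For the upper bound we use a theorem of Ehrenfeucht and Haussler [12], in the form given in [14]: *if a Boolean function of $m$ variables and its negation have disjunctive normal forms with $M$ terms in total, then the function has a decision tree of size $2^{O(\log^2M\,\log m)}$.*

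**Theorem 5.2** *Every simple system has an elementary search tree with $N^{O(\log N\log m)}$ nodes.*

**Proof.** Call $Z\subseteq[m]$ feasible if $F_Z\ne\emptyset$. The maximal feasible sets are the $f_0$ tight sets of vertices. We show by the usual shelling argument that there are at most $mf_0$ minimal infeasible sets.

Choose an objective $\psi$ with distinct values at the vertices. For a vertex $v$, write $\psi=\sum_{j\in T(v)}\chi_ja_j$ and put $D(v)=\{j:\chi_j<0\}$. For $Z\subseteq T(v)$, the vertex $v$ maximizes $\psi$ over $F_Z$ exactly when $D(v)\subseteq Z$.

Let $G$ be minimal infeasible, and let $v_i$ maximize $\psi$ over $F_{G\setminus\{i\}}$ for $i\in G$. Choose $i$ with $\psi\cdot v_i$ smallest. We have $D(v_i)\subseteq G\setminus\{i\}$. If some $j\in G\setminus\{i\}$ were outside $D(v_i)$, then $v_i$ would be optimal over $F_{G\setminus\{i,j\}}$, which contains $v_j$. This would force $v_i=v_j\in F_G$, which is impossible. Thus $G=D(v_i)\cup\{i\}$, and the count follows.

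We can now apply the quoted theorem to the indicator of feasibility, with $M\le(m+1)f_0$. Read its decision tree as a search tree. A leaf with value 0 satisfies (E1). At a leaf $(R,S)$ with value 1, the set $[m]\setminus S$ is feasible, so it has at most $n$ elements. Branch on its remaining elements one after another. Every strict child satisfies (E2), and the last node of the chain satisfies (E2) or (E3). This adds at most $2m$ nodes per leaf. ∎

## 6 Backtracking with arbitrary polynomial rules

By the PCP theorem [2], there is a constant $\gamma\in(0,1)$ for which the following promise problem is NP-hard.

GAP SATISFIABILITY (GSAT)

**Input:** A 3-CNF formula that is either satisfiable or *far*, meaning that every assignment violates at least a fraction $\gamma$ of the clauses.

**Question:** Is the formula satisfiable?

By repeating clauses and halving $\gamma$, we may assume that the number of clauses is a power of two. Let $k$ be at least the length of the formula and at least a large constant. Add unused variables so that the variables are $y_1,\dots,y_k$. We use Section 3 with

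$$e=B=k,\qquad d=3k,\qquad r=\lceil\log k\rceil ,$$

so that $Q=k^{O(1)}$. Let $K=O(\log k)$ be the least integer with $(1-\gamma)^K\le1/Q$.

We build a random filling. The method combines gap amplification by sampling [21] with an encoding by linear equations, as used for maximum feasible subsystems [1].

For each group, independently draw $K$ uniformly random clauses, with repetition, and let $X$ be the set of their variables. If no assignment to $X$ satisfies these clauses, the formula is unsatisfiable and the construction *aborts*. Otherwise, for each $\theta\in\{0,1\}^X$ satisfying them, put into the group a function

$$g(y)=\frac1{3kG}\sum_{j\in X}\rho_j\,(y_j-\theta_j).$$

Here $G$ is the least power of two with $G\ge10(p+1)^{d+1}$, and the coefficients $\rho_j$ are drawn independently and uniformly from $[G]$, afresh for each function. We have $p\le8^KQ=k^{O(1)}\le2^V$. So this is a filling, and it is built in polynomial time. Every satisfying assignment is a solution of it, whatever the random choices.

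**Lemma 6.1** *If the formula is far, then with probability at least $4/5$ either the construction aborts or at most $4k$ of the functions $h_i$ vanish at any one point.*

**Proof.** Call an index, with its data $X$ and $\theta$, *exact at* $z$ if $y_j=\theta_j$ for all $j\in X$. We count exact and inexact indices separately.

A fixed Boolean assignment satisfies all clauses of a group with probability at most $1/Q$. The probability that some assignment does so for $k$ groups is therefore at most

$$2^k\binom Qk Q^{-k}\le 2^k/k!\le1/10 .$$

Each group has at most one index exact at $z$. If it has one, its clauses are satisfied by the assignment that sets variable $j$ to 1 precisely when $y_j=1$. So, with failure probability at most $1/10$, at most $k$ indices are exact at any $z$.

Now fix the clause draws, and suppose that the construction does not abort. For $I\subseteq[p]$, let $E_I$ be the set of common zeros of the $h_i$ with $i\in I$. Call a pair $(I,i)$ with $|I|\le d$ and $i\notin I$ *bad* if $h_i$ vanishes on all of $E_I$ although $i$ is inexact at some point of $E_I$.

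Condition on the coefficients of the indices in $I$, and fix such a point $z$ if there is one. Then $h_i(z)$ is a nonconstant affine function of the coefficients of $g_i$, so it vanishes with probability at most $1/G$. There are at most $(p+1)^{d+1}$ pairs. Hence a bad pair exists with probability at most $1/10$.

Suppose $d+1$ distinct indices $i_1,\dots,i_{d+1}$ are inexact at $z$ and their functions vanish there. The chain of affine spaces

$$\mathbb R^d\supseteq E_{\{i_1\}}\supseteq\dots\supseteq E_{\{i_1,\dots,i_{d+1}\}}\ni z$$

has two equal consecutive members, which gives a bad pair. Outside the two failure events, therefore, at most $k+d=4k$ functions vanish at any point. ∎

**Theorem 6.2** *There is a constant $c_1>0$ with the following property. Unless* NP = ZPP, *for every polynomial rule there are simple systems with arbitrarily large $m$ on which the search tree has more than $N^{c_1\log m}$ nodes.*

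**Proof.** Suppose a polynomial rule produces at most $N^{c_1\log m}$ nodes on all simple systems with large $m$, where $c_1$ is fixed below. Given an instance of GSAT, do the following.

1. Build the random filling. If the construction aborts, report "unsatisfiable" and stop. Otherwise form its system $(A,b)$, with $\epsilon$ from Lemma 3.2, and the perturbation $(A,b')$.
2. Choose $\beta\in[B]^{kr}$ uniformly, and follow its walk in the search tree of the rule on $(A,b')$. If the walk is complete, stop without a report.
3. Otherwise the rule has closed an early node. For each vertex $v'$ in its list, put $W=T'(v')$ and compute the $y$-part of $A_W^{-1}b_W$. If none of these is a satisfying assignment, report "unsatisfiable".

The system $(A,b')$ is always simple, and the rule is called at most $m+1$ times. So the procedure takes polynomial time.

Suppose the formula has a satisfying assignment $y^*$. Then Step 1 does not abort. If Step 3 is reached at a node $(R,S)$, Lemma 4.3 gives a vertex $v$ of $P(A,b)$ in this node whose $y$-part is $y^*$. By Lemmas 4.2 and 2.1(c), some vertex $v'$ of $P(A,b')$ has $R\subseteq T'(v')\subseteq T(v)$. The node contains $v'$, so $v'$ is on the list, and Step 3 recovers $y^*$ from it. Thus a satisfiable formula is never reported unsatisfiable.

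Suppose the formula is far, the event of Lemma 6.1 occurs, and the construction does not abort. By Lemmas 3.2 and 2.1(a), we have $f_0\le(2m)^{4k+1}$. Hence, for a constant $C$ depending only on $\gamma$,

$$k\le m\le k^C,\qquad N\le k^{Ck}.$$

Take $c_1=1/(2C^2)$. The tree then has at most $k^{(k\log k)/2}\le k^{kr/2}$ nodes, while there are $k^{kr}$ walks. By Lemma 4.1, the walk is complete with probability at most $1/2$. If it is not complete, Step 3 reports "unsatisfiable". Altogether, a far formula is reported unsatisfiable with probability at least $2/5$.

Since GSAT is NP-hard, this gives coNP ⊆ RP. As RP ⊆ NP, we obtain NP = coNP = RP, and so NP = RP ∩ coRP = ZPP. ∎

## 7 Concluding remarks

Under NP ≠ ZPP, the obstacle found in [13] cannot be avoided by polynomial-time choices of the branching order or by incomplete polynomial-time tests, even for simple polytopes. Some assumption is needed in Theorem 6.2: if P = NP, then RVP can be solved in polynomial time, and exact pruning gives a tree with $O(mf_0)$ nodes.

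The time limit on the rule is needed as well. A rule allowed time polynomial in $N$ could decide RVP on a simple polytope by first listing all its vertices with reverse search. Our model also excludes algorithms that pass information between different branches, or that branch on conditions other than the input inequalities. It would be interesting to know whether recording and reusing the reasons for dead ends can bring the search down to polynomial size on simple polytopes.

## References

[1] E. Amaldi and V. Kann, "The complexity and approximability of finding maximum feasible subsystems of linear relations," *Theoret. Comput. Sci.* 147 (1995), 181-210.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM* 45 (1998), 501-555.

[3] D. Avis, D. Bremner and R. Seidel, "How good are convex hull algorithms?" *Comput. Geom.* 7 (1997), 265-301.

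[4] D. Avis and K. Fukuda, "A pivoting algorithm for convex hulls and vertex enumeration of arrangements and polyhedra," *Discrete Comput. Geom.* 8 (1992), 295-313.

[5] S. Ben-David and N. Eiron, "Self-directed learning and its relation to the VC-dimension and to teacher-directed learning," *Machine Learning* 33 (1998), 87-104.

[6] D. Bremner, "Incremental convex hull algorithms are not output sensitive," *Discrete Comput. Geom.* 21 (1999), 57-68.

[7] M.R. Bussieck and M.E. Lübbecke, "The vertex set of a 0/1-polytope is strongly P-enumerable," *Comput. Geom.* 11 (1998), 103-109.

[8] A. Conte and E. Tomita, "On the overall and delay complexity of the CLIQUES and Bron-Kerbosch algorithms," *Theoret. Comput. Sci.* 899 (2022), 1-24.

[9] J.A. De Loera and S. Klee, "Not all simplicial polytopes are weakly vertex-decomposable," arXiv:1203.1676 (2012).

[10] H. Edelsbrunner, *Algorithms in Combinatorial Geometry*, Springer, 1987.

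[11] H. Edelsbrunner and E. Welzl, "On the number of line separations of a finite set in the plane," *J. Combin. Theory Ser. A* 38 (1985), 15-29.

[12] A. Ehrenfeucht and D. Haussler, "Learning decision trees from random examples," *Inform. and Comput.* 82 (1989), 231-246.

[13] K. Fukuda, T.M. Liebling and F. Margot, "Analysis of backtrack algorithms for listing all vertices and all faces of a convex polyhedron," *Comput. Geom.* 8 (1997), 1-12.

[14] S. Jukna, A. Razborov, P. Savický and I. Wegener, "On P versus NP ∩ co-NP for decision trees and read-once branching programs," *Comput. Complexity* 8 (1999), 357-370.

[15] W.H. Kautz and R.C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inform. Theory* 10 (1964), 363-377.

[16] L. Khachiyan, E. Boros, K. Borys, K. Elbassioni and V. Gurvich, "Generating all vertices of a polyhedron is hard," *Discrete Comput. Geom.* 39 (2008), 174-190.

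[17] P. Pudlák and R. Impagliazzo, "A lower bound for DLL algorithms for k-SAT," *Proc. 11th ACM-SIAM SODA* (2000), 128-136.

[18] A.C. Reimers and L. Stougie, "Polynomial time vertex enumeration of convex polytopes of bounded branch-width," arXiv:1404.5584 (2014).

[19] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[20] Y. Strozecki, "Enumeration complexity: incremental time, delay and space," arXiv:2309.17042 (2023).

[21] D. Zuckerman, "On unapproximable versions of NP-complete problems," *SIAM J. Comput.* 25 (1996), 1293-1304.
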